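# QUADRATIC AND EXPONENTIAL ACCELERATION OF GMRES BY A RANDOM INITIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paige and Strakoš argued that the fast convergence sometimes reported for GMRES with a random initial approximation is an illusion, and left a quantitative explanation open. We bound the true gain for every real nonsingular matrix, assuming exact arithmetic, no restarts, and a Gaussian initial approximation. If, with probability at least 1/2, $k$ steps bring the residual sufficiently far below the scale of the random vector, then $O(k^2\log 2\kappa)$ steps, plus $k$ times a logarithmic term, halve every initial residual. Here $\kappa$ is the condition number. The exponent 2 is best possible. For tolerances above that scale the gain can be exponential. We give weighted cyclic shifts with $\kappa=2$ on which GMRES started from zero stagnates for $n-1$ steps, while from a small random vector it reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ steps with high probability. On the rotations of such a system, every deterministic method without transposed products needs about $n/2$ matrix-vector products.

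## 1. Introduction

Let $A$ be a real nonsingular $n$ by $n$ matrix. The GMRES method [14] for $Ax=b$ starts from a vector $x_0$, forms $r_0=b-Ax_0$, and at step $k$ minimizes the residual norm over $x_0+\mathcal K_k(A,r_0)$, where $\mathcal K_k(A,r_0)=\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$. A user who knows nothing about $x$ will usually take $x_0$ to be zero or random.

Paige and Strakoš [12, sections 2 and 7] compared these choices. An unscaled random $x_0$ can make $\|r_0\|$ very large, and they attributed its apparent advantage to the habit of plotting $\|r_k\|/\|r_0\|$. When they rescaled the random vector by a rule of Hegedüs, it behaved essentially like $x_0=0$. They advised against random starts, but noted that their argument was intuitive. This leaves a definite question. When both runs are measured on the same scale, how many steps can a vector carrying no information about the solution save?

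We first describe the answer in simplified form. Let $x_0=\zeta g$, where $\zeta>0$ is fixed and $g$ is a standard Gaussian vector. Suppose that $\|r_k\|\le\tau$ with probability at least $1/2$. The deciding quantity is

$$\nu=\frac{\tau}{\zeta\,\sigma_{\min}(A)}, \tag{1.1}$$

the error bound certified by the residual, in units of $\zeta$. We prove that GMRES halves *every* initial residual within

$$N=O\big(k\,(1+k^2\nu^2)\,(k\log 2\kappa+\log\beta)\big) \tag{1.2}$$

steps, where $\beta\le(\|b\|+\tau)/(\zeta\sigma_{\min})+2\kappa\sqrt n$. Nothing is assumed about eigenvalues, eigenvectors, or the field of values.

There are two regimes in (1.2). If $\nu=O(1/k)$, the gain is at most quadratic, apart from the logarithms. A quadratic gain does occur. We construct systems with $\kappa\le54$ on which the zero start makes little progress for $n-O(\sqrt n)$ steps, while the unscaled start $x_0=g$ reaches an absolute residual $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ steps with high probability.

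If $\nu$ is large, (1.2) allows a further factor $\nu^2$, and this also occurs. The matrix is the example of complete stagnation in [12, section 4], with weights 1 and 2. For it, a random vector scaled by the rule of Hegedüs gives

$$\|r_k\|=O(n^{-1/2})\,\|b\| \quad\text{for some } k=O(\log n) \tag{1.3}$$

with probability at least 0.9, although $x_0=0$ gives $\|r_{n-1}\|=\|b\|$. Since $\kappa=2$, the error and the backward error fall with the residual. These examples do not contradict the diagnosis of the particular experiment in [12]. They show that it does not extend to all matrices, even well-conditioned ones.

Two lines of earlier work are closest. The first concerns the ideal GMRES problem of Greenbaum and Trefethen [7], which minimizes $\|p(A)\|$ instead of $\|p(A)r_0\|$. At a fixed step, GMRES can do better than ideal GMRES for all $r_0$ [5], and by an arbitrarily large factor [16]. Our bound (1.2) holds for ideal GMRES, so it limits this discrepancy when it is measured in steps. We know of no earlier bound of this kind for general matrices.

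The second concerns matrix-vector complexity. Chou [2] and Nemirovsky [9] showed that Krylov methods are nearly optimal among deterministic methods on orthogonally invariant classes. Dereziński, Epperly, and Meyer [3] showed that randomized methods without the transpose still need $n/2$ products on the class of all orthogonal matrices. Dereziński, Mahoney, Meyer, and Musco [4] separated randomized from deterministic methods for the backward error, with the transpose allowed. Their deterministic lower bound is proportional to $\log\kappa$, so that separation needs extremely ill-conditioned matrices. Corollary 6.2 gives an exponential separation without the transpose, at $\kappa=2$, and the randomized method is ordinary GMRES.

Random perturbations of $A$ were used in [15] to bound GMRES when a pseudospectrum is separated from the origin. In the example behind (1.3) the eigenvalues surround the origin. Qualitative effects of perturbations on Krylov solvability in infinite dimensions are studied in [1].

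Section 2 collects the facts about GMRES that we need and treats normal matrices. Section 3 proves the precise version of (1.2). Sections 4 and 5 give the quadratic and exponential examples. Section 6 considers particular scalings of $x_0$, and section 7 concludes. All results assume exact arithmetic and no restarts.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the smallest singular value of $A$, and $\kappa=\|A\|/\sigma_{\min}$. Coordinate vectors are numbered $e_0,e_1,\dots$. The vector $g$ always has independent $N(0,1)$ entries. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. GMRES with a random initial approximation

Let $\Pi_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The GMRES and ideal GMRES residual norms are

$$\rho_k(r_0)=\min_{p\in\Pi_k}\|p(A)r_0\|,\qquad \psi_k=\min_{p\in\Pi_k}\|p(A)\|. \tag{2.1}$$

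Allowing complex coefficients changes neither minimum, since we can take real parts. Put

$$N(\varepsilon)=\min\{j:\psi_j\le\varepsilon\}.$$

After $N(\varepsilon)$ steps, GMRES has reduced every initial residual, including $r_0=b$, by the factor $\varepsilon$.

For $c\in\mathbb C$ and $0\ne f\in\mathbb C^n$, the real or the imaginary part of $f^Tg$ has variance at least $\|f\|^2/2$. Hence

$$\Pr\big(|c+f^Tg|<t\big)\le 2t/\|f\|. \tag{2.2}$$

We also need a known property of harmonic Ritz values; see [6].

**LEMMA 2.1.** *If $r_0,\dots,A^kr_0$ are linearly independent, every root $\lambda$ of the minimizing polynomial for $\rho_k(r_0)$ satisfies $|\lambda|\ge\sigma_{\min}$.*

*Proof.* Write $p(z)=(1-z/\lambda)p_1(z)$ and $v=p_1(A)r_0\neq0$. The residual $v-\lambda^{-1}Av$ is orthogonal to $Av$. Thus $|\lambda|^{-1}\|Av\|^2\le\|Av\|\,\|v\|$. □

For normal matrices the effect of a random start is easily bounded.

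**PROPOSITION 2.2.** *Let $A$ be normal, and fix $k$, $\zeta>0$, and $0<\eta<1$. With probability at least $1-\eta$,*

$$\rho_k(b-\zeta Ag)\ge\frac{\eta}{3(k+1)}\,\rho_k(b).$$

*Proof.* The real Schur form gives orthogonal projectors $P_j$ summing to $I$ such that $\|p(A)v\|^2=\sum_j|p(\lambda_j)|^2\|P_jv\|^2$ for real $p$ and $v$. Let $\epsilon=\eta/(2k+2)\le1/2$, and call $j$ bad if $\|P_jr_0\|<\epsilon\|P_jb\|$.

If $\mu=\|P_jb\|>0$, the component of $r_0$ along $P_jb$ is Gaussian with mean $\mu$. Whatever its variance, its density on $[-\epsilon\mu,\epsilon\mu]$ is at most $2/(\mu\sqrt{2\pi e})<1/(2\mu)$. So $j$ is bad with probability at most $\epsilon$.

Let $Q$ be the sum of the bad $P_j$, and let $P$ be the orthogonal projector onto $\mathcal K_{k+1}(A,b)$. Then $\mathbb E\operatorname{tr}(PQP)\le\eta/2$, so $\|PQP\|\le1/2$ with probability at least $1-\eta$. In that case every real $p\in\Pi_k$ satisfies

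$$\|p(A)r_0\|^2\ge\epsilon^2\|(I-Q)p(A)b\|^2\ge\tfrac12\epsilon^2\|p(A)b\|^2. \qquad\square$$

## 3. Bounds for the ideal GMRES residuals

We state the general bound for any nondegenerate Gaussian initial residual $r_0=b-Gg$. A random initial approximation corresponds to $G=\zeta A$, and a random right-hand side to $G=I$, $b=0$.

**THEOREM 3.1.** *Let $A$ and $G$ be real nonsingular $n$ by $n$ matrices, $b\in\mathbb R^n$, $k\ge1$, and $\tau>0$. Assume*

$$\Pr\big(\rho_k(b-Gg)\le\tau\big)\ge1/2, \tag{3.1}$$

*and define*

$$\nu=\tau\|G^{-1}\|,\qquad \beta=\|G^{-1}\|\big(\|b\|+2\|G\|_F+\tau\big),\qquad M=70k^2(2\kappa)^k\beta .$$

*For $0<\theta<1/2$ put $m=\lceil(70k\nu/\theta)^2\rceil$. Then*

$$\psi_{ak}\le(8mM/\theta)^m\,(2\theta)^a,\qquad a=1,2,\dots. \tag{3.2}$$

The difficulty is that the GMRES polynomial $p$ depends on $g$. A small value of $\|p(A)r_0\|$ may result from cancellation while $\|p(A)\|$ is enormous. We differentiate the residual with respect to $g$, and find that the large part of $p(A)$ has its range in the Krylov subspace of $r_0$. We then eliminate that part algebraically.

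The first lemma controls the derivative. It combines the counting of level crossings used for arc lengths of rational curves [18] with the Gaussian rotation of Maurey and Pisier [13].

**LEMMA 3.2.** *Let $f=u/D$, where $u$ is a vector of real polynomials on $\mathbb R^n$ and $D$ is a nonzero real polynomial, all of degree at most $d$. The Jacobian $f'$ satisfies*

$$\mathbb E\big[\|f'(g)\|_F\,\mathbf 1\{\|f(g)\|\le1\}\big]\le4d.$$

*Proof.* Let $g,\tilde g,h$ be independent standard Gaussian vectors, and put $\varphi(t)=h^Tf(g\cos t+\tilde g\sin t)$. Almost surely $\varphi$ is a quotient of trigonometric polynomials of degree at most $d$. Unless constant, it takes each value at most $2d$ times in a period. Therefore

$$\int_0^{2\pi}|\varphi'(t)|\,\mathbf 1\{|\varphi(t)|\le2\}\,dt\le8d.$$

For each $t$, the vector $g\cos t+\tilde g\sin t$ and its derivative have the joint distribution of $(g,\tilde g)$. Taking expectations gives

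$$\mathbb E\big[|h^Tf'(g)\tilde g|\,\mathbf 1\{|h^Tf(g)|\le2\}\big]\le4d/\pi. \tag{3.3}$$

If $\|y\|\le1$, then $\Pr(|h^Ty|>2)<0.05$. By the Cauchy–Schwarz inequality, for any fixed $v$,

$$\mathbb E\big[|h^Tv|\,\mathbf 1\{|h^Ty|\le2\}\big]\ge\big(\sqrt{2/\pi}-\sqrt{0.05}\big)\|v\|\ge\|v\|/2.$$

If $J\neq0$ has singular values $s_i$, then $(\sum s_i^2\tilde g_i^2)^{1/2}\ge\sum s_i^2|\tilde g_i|/\|J\|_F$. Hence $\mathbb E\|J\tilde g\|\ge\sqrt{2/\pi}\,\|J\|_F$. Inserting these two bounds in (3.3) proves the lemma with the constant $8/\sqrt{2\pi}<4$. □

The second lemma removes the poles of a resolvent by a determinant, a familiar device for perturbations of low rank; compare [10]. Here the entries of the determinant are polynomials in $A$. As a result an entire Krylov subspace adds only one to its order.

**LEMMA 3.3.** *Let $p\in\Pi_k$ and $\|F\|\le\theta$, and let $u_1,\dots,u_m$ be unit vectors. Suppose that*

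$$p(A)v=Fv+\sum_{j=1}^m q_{j,v}(A)u_j\qquad\text{for all }v\in\mathbb R^n, \tag{3.4}$$

*where the polynomials $q_{j,v}$ have degree at most $k$, vanish at zero, and satisfy $\|q_{j,v}(A)\|\le M\|v\|$. Then*

$$\psi_{ak}\le2(m+1)(1+mM/\theta)^m(2\theta)^a,\qquad a=1,2,\dots.$$

*Proof.* Let $u_0$ be any unit vector. For $0\le i\le m$ and $1\le j\le m$ define power series in $w$,

$$X_i=(I-wp(A))^{-1}u_i,\qquad Y_i=(I-wF)^{-1}u_i,\qquad Q_{ij}(z,w)=\sum_{l\ge0}w^{l+1}q_{j,F^lu_i}(z),$$

and put $Q_{i0}=0$. By (3.4),

$$(I-wp(A))Y_i=u_i-\sum_jQ_{ij}(A,w)u_j.$$

Multiply by $(I-wp(A))^{-1}$, which commutes with $Q_{ij}(A,w)$, to obtain

$$X_i-\sum_jQ_{ij}(A,w)X_j=Y_i,\qquad 0\le i\le m. \tag{3.5}$$

Let $\Delta(z,w)=\det(I-Q(z,w))=\sum_l\Delta_l(z)w^l$. It does not depend on $u_0$, because column 0 of $Q$ is zero. Every entry of $Q$ is divisible by $w$, has degree at most $k$ in $z$, and vanishes at $z=0$. Thus $\deg\Delta_l\le lk$ and $\Delta(0,w)=1$, so

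$$P_a(z)=\sum_{l=0}^a\Delta_l(z)p(z)^{a-l}\ \in\ \Pi_{ak}.$$

The coefficients of (3.5) commute with each other, and Cramer's rule gives

$$\sum_aw^aP_a(A)u_0=\Delta(A,w)X_0=\sum_{i=0}^m\operatorname{adj}(I-Q)_{0i}(A,w)\,Y_i .$$

The right side is analytic for $|w|<1/\theta$. On $|w|=1/(2\theta)$ we have $\|Y_i\|\le2$ and $\|Q_{ij}(A,w)\|\le M/\theta$. Each cofactor is bounded by the product of its row sums of norms, hence by $(1+mM/\theta)^m$. Cauchy's estimate now bounds $\|P_a(A)u_0\|$ as claimed, and $u_0$ was arbitrary. □

*Proof of Theorem 3.1.* Scaling $A$ with $b$ and $G$ fixed changes none of the quantities in the theorem, so assume $\sigma_{\min}=1$. If the minimal polynomial of $A$ has degree at most $k$, then $\psi_k=0$ and there is nothing to prove. Otherwise $r_0,\dots,A^kr_0$ are linearly independent for almost all $g$, where $r_0=b-Gg$.

Write the GMRES polynomial and residual as

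$$p_g(z)=1+\sum_{j=1}^kc_j(g)z^j,\qquad r(g)=p_g(A)(b-Gg).$$

By Cramer's rule for the normal equations, $c$ and $r$ are rational in $g$, with a common denominator and with all degrees at most $2k+1$. Lemma 2.1 gives $|c_j|\le\binom kj$, so $\|c\|\le2^k$.

By (3.1) and Markov's inequality, the event $\{\|r\|\le\tau,\ \|Gg\|\le2\|G\|_F\}$ has probability at least $1/4$. On it the function $f=2^{-1/2}(r/\tau,\ 2^{-k}c)$ has norm at most 1. By Lemma 3.2, the event contains a point $g$ at which $f$ is differentiable and $\|f'\|_F\le16(2k+1)\le48k$. Fix this point and put $p=p_g$. Then

$$\|r'\|_F\le70k\tau,\qquad \|c'\|_F\le70k2^k,\qquad \|G^{-1}\|\,\|r_0\|\le\beta .$$

Differentiating $r$ in the direction $-G^{-1}v$ gives

$$p(A)v=F_0v+\sum_{j=1}^k(c_j'G^{-1}v)A^jr_0,\qquad F_0=-r'G^{-1},\qquad \|F_0\|_F\le70k\nu. \tag{3.6}$$

The sum has the form $q_{1,v}(A)u_1$ with $u_1=r_0/\|r_0\|$ and $q_{1,v}(0)=0$. Moreover,

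$$\|q_{1,v}(A)\|\le70k2^k\sqrt k\,\kappa^k\beta\,\|v\|\le M\|v\|.$$

At most $m-1$ singular values of $F_0$ exceed $\theta$. Remove the corresponding terms from its singular value decomposition, and call the remainder $F$. A removed term $s\,y\tilde y^T$ maps $v$ to $q_v(A)u$, where

$$u=A^{-1}y/\|A^{-1}y\|,\qquad q_v(z)=s\,\|A^{-1}y\|\,(\tilde y^Tv)\,z.$$

Here $\|q_v(A)\|\le70k\nu\kappa\|v\|\le M\|v\|$, since $\nu\le\beta$. After adding zero terms if necessary, (3.6) takes the form (3.4). Lemma 3.3 gives (3.2), because $2(m+1)\le4^m$ and $mM/\theta\ge1$. □

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.1, for $0<\varepsilon<1$,*

$$N(\varepsilon)=O\big(k(1+k^2\nu^2)(k\log2\kappa+\log\beta)+k\log(1/\varepsilon)\big). \tag{3.7}$$

*If in addition $140k\nu<1$, then*

$$N(\varepsilon)\le k\left(2+\frac{\log(16M/\varepsilon)}{\log\big(1/(140k\nu)\big)}\right). \tag{3.8}$$

*Proof.* For (3.7) take $\theta=1/4$ and use $\beta\ge\max\{2,\nu\}$. For (3.8) take $\theta=70k\nu$. Then $m=1$, and (3.2) reads $\psi_{ak}\le16M(140k\nu)^{a-1}$. □

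One consequence involves no randomness. Suppose that $k\le n$ steps of GMRES halve every initial residual. Then $\rho_{jk}(g)\le2^{-j}\|g\|$, so (3.1) holds at step $jk$ with $G=I$, $b=0$, and $\tau=2^{-j}\sqrt{2n}$. Choose $j=O(\log2n)$ with $140jk\tau\le1/(2n)$. By (3.8), ideal GMRES satisfies

$$N(1/2)=O(k^2\log2n\,\log2\kappa).$$

## 4. Quadratic acceleration of GMRES

The factor $k^2$ in (3.7) comes from the term $(2\kappa)^k$ in $M$. The next theorem shows that it reflects actual behavior.

**THEOREM 4.1.** *There is an absolute integer constant $C$ with the following property. Let $d\ge2$ be an integer, $2^{-d}\le\delta\le1/2$, and $\ell=\lfloor d/\log_2(1/\delta)\rfloor$. There is a system of order $n=d(\ell+2)$, with $\|A\|\le9$, $\|A^{-1}\|\le6$, and $\|b\|=\sqrt2$, such that*

$$\rho_{d\ell}(b)\ge\|b\|/\sqrt2. \tag{4.1}$$

*For each fixed $\zeta\ge2^{-d}$, with probability at least $1-2^{1-d}$ the residual $r_0=b-\zeta Ag$ satisfies*

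$$\rho_{Cad}(r_0)\le2\delta^a\|r_0\|,\qquad a=1,2,\dots. \tag{4.2}$$

*Proof.* Let $Z$ be the nilpotent shift on $\mathbb R^\ell$, with $Ze_l=e_{l+1}$ for $l<\ell-1$, and put $B=I-\delta Z$. On $(\mathbb R^\ell)^d$ define

$$S(v_0,\dots,v_{d-1})=(Bv_{d-1},v_0,\dots,v_{d-2}),\qquad w^T(v_0,\dots,v_{d-1})=-2^{-d}\sum_{l=0}^{\ell-1}\delta^{-l}(v_{d-1})_l .$$

The singular values of $S$ lie in $[1/2,3/2]$, and $\|I-S^d\|\le\delta$. Since $\delta^{-\ell}\le2^d$, we have $\|w\|\le1$.

On $\mathbb R^{2d}$, with indices modulo $2d$, let $Te_j=\frac12e_{j+1}$ for $0\le j<d$ and $Te_j=8e_{j+1}$ for $d\le j<2d$. Then $T=2DUD^{-1}$, where $U$ is the cyclic shift and $D=\operatorname{diag}(4^{-\min\{j,2d-j\}})$. Take

$$A=\begin{bmatrix}T&e_dw^T\\0&S\end{bmatrix},\qquad b=\begin{bmatrix}e_0\\y\end{bmatrix},\qquad y=(e_0,0,\dots,0).$$

The block form gives $\|A\|\le8+1$ and $\|A^{-1}\|\le2+4$.

Consider first the zero start. The number $w^TS^jy$ vanishes unless $j=id+d-1$. For such $j$ with $i<\ell$, it equals $-2^{-d}\sum_l\binom il(-1)^l$. This is $-2^{-d}$ for $i=0$ and zero otherwise. Consequently the upper block of $A^jb$ is $2^{-j}e_j$ for $j<d$, cancels exactly at $j=d$, and remains zero for $d\le j\le d\ell$. The first entry of $p(A)b$ therefore equals 1 for all $p\in\Pi_{d\ell}$, which proves (4.1).

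For the random start put $X=-\sum_{j\ge0}T^{-j-1}e_dw^TS^j$. Then $XS-TX=e_dw^T$, and $\|T^{-j}\|\le4^d2^{-j}$ gives $\|X\|\le2\cdot4^d$. Write $r_0=(u+Xv;\,v)$. For every polynomial $p$,

$$p(A)r_0=\big(p(T)u+Xp(S)v;\ p(S)v\big). \tag{4.3}$$

Let $\xi_\omega$, $\omega^{2d}=1$, be orthonormal eigenvectors of $U$. In the expression

$$\xi_\omega^*D^{-1}u=\xi_\omega^*D^{-1}[I,-X](b-\zeta Ag),$$

the row vector multiplying $g$ has norm at least $\zeta/6$. By (2.2) and Markov's inequality, with probability at least $1-2^{1-d}$,

$$\min_\omega|\xi_\omega^*D^{-1}u|\ge\frac{2^{-d}\zeta}{24d},\qquad \|g\|^2\le2^dn. \tag{4.4}$$

Assume (4.4). Then $\|r_0\|/\zeta\le2^{O(d)}$.

Let $p_0(z)=(1-z^d)^a$, and let $t$ be the upper block of $p_0(A)r_0$, so that $\|t\|\le10^{ad}\|r_0\|$. Define a polynomial $c$ of degree less than $2d$ by

$$c(2\omega)=-\frac{\xi_\omega^*D^{-1}t}{\xi_\omega^*D^{-1}u},\qquad\omega^{2d}=1.$$

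Then $c(T)u=-t$, and $\Lambda=\max_\omega|c(2\omega)|\le2^{O(ad)}$. By discrete Fourier inversion the coefficients of $c(2z)$ are at most $\Lambda$ in modulus. Since $\|S/2\|\le3/4$, this gives $\|c(S)\|\le4\Lambda$.

Now take $p(z)=p_0(z)+(z/2)^Kc(z)$, where $K$ is a positive multiple of $2d$. Then $p(0)=1$ and $(T/2)^K=I$. By (4.3),

$$p(A)r_0=\big(Xf;\ p_0(S)v+f\big),\qquad f=(S/2)^Kc(S)v .$$

Hence

$$\|p(A)r_0\|\le\big(\delta^a+12\cdot4^d\Lambda(3/4)^K\big)\|r_0\|.$$

Because $\delta\ge2^{-d}$, some $K=O(ad)$ makes the second term at most $\delta^a$. This proves (4.2). □

With $\delta=1/2$ and $\zeta=1$ we obtain the example in the introduction. The order is $d^2+2d$, and the zero start has not halved the residual after $d^2$ steps.

To compare with Corollary 3.4, take $d$ large, $\delta=d^{-4}$, $\zeta=1$, and $a=1$. Since $\|r_0\|=O(d)$ with probability at least $3/4$, (3.1) holds with $G=A$, $k=Cd$, and $\tau=O(d^{-3})$. Then $140k\nu=O(d^{-2})$ and $\log M=O(d)$, so (3.8) gives $N(1/2)=O(d^2/\log d)$. By (4.1), the zero start needs more than $d\lfloor d/(4\log_2d)\rfloor$ steps to halve the residual. On this family, (3.8) is attained up to a constant factor.

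## 5. Exponential acceleration theorem

We turn to large $\nu$. Let $L\ge1$ and $n\ge4L$. With indices modulo $n$, define

$$Ae_j=\begin{cases}2e_{j+1},&0\le j<L,\\ e_{j+1},&\text{otherwise},\end{cases}\qquad b=e_L. \tag{5.1}$$

Then $\sigma_{\min}=1$ and $\kappa=2$. This is an instance of the system in [12, section 4]. Since $A^jb\perp b$ for $0<j<n$,

$$\rho_{n-1}(b)=\psi_{n-1}=1. \tag{5.2}$$

No bound obtained by estimating $\|p(A)\|$ can therefore predict any progress before step $n$.

The run of larger weights creates localized pseudo-eigenvectors, of the kind described in [17], for $1<|z|<2$. One step of inverse iteration from a random vector finds such a vector; compare [8]. In the proof below a polynomial of degree $3L$ performs this step, and $b$ is a combination of $L$ of the resulting vectors.

**THEOREM 5.1.** *Let $A$ and $b$ be given by (5.1), and let $0<\eta<1$. With probability at least $1-\eta$, the following holds simultaneously for all real $\zeta\ne0$. If $x_0=\zeta g$ and $r_0=b-Ax_0$, then*

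$$\rho_{3L}(r_0)\le\|Ax_0\|+\frac{8L^2\,2^{-L/2}}{\eta\,|\zeta|}\,\|r_0\|. \tag{5.3}$$

*Proof.* Put $\gamma=\sqrt2$. For each $\omega$ with $\omega^L=1$ let

$$\varphi_\omega(z)=\sum_{j=1}^{3L}\Big(\frac z{\gamma\omega}\Big)^j .$$

Let $h(i)=|i|$ for $-L\le i\le L$, and $h(i)=2L-i$ for $L\le i\le2L$. Define vectors $y_\omega$ and $w_\omega$ whose only nonzero entries are

$$(y_\omega)_i=\omega^{-i}\gamma^{h(i)}\quad(0<i<2L),\qquad (w_\omega)_l=\omega^{l}\gamma^{-h(l)}\quad(-L<l<L).$$

We claim that

$$\varphi_\omega(A)=y_\omega w_\omega^T+E_\omega,\qquad\|E_\omega\|\le4L. \tag{5.4}$$

Call the edge from $j$ to $j+1$ heavy if $0\le j<L$, and light otherwise. Each nonzero entry $(i,l)$ of $\varphi_\omega(A)$ comes from one forward path from $l$ to $i$, of length between 1 and $3L$. If the path has $s$ heavy and $t$ light edges, the entry is $\omega^{-(s+t)}\gamma^{s-t}$. Also, $h$ rises by 1 along heavy edges and falls by 1 along light ones. Let $\mathcal R$ be the rectangle $0<i<2L$, $-L<l<L$. There are three cases.

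- In $\mathcal R$ with $i>l$, the entries of $\varphi_\omega(A)$ and $y_\omega w_\omega^T$ agree.
- In $\mathcal R$ with $i\le l$, we have $0<i\le l<L$. The entry of $\varphi_\omega(A)$ is zero because $n\ge4L$. The entry of $y_\omega w_\omega^T$ has modulus $\gamma^{i-l}\le1$.
- Outside $\mathcal R$, the entry of $y_\omega w_\omega^T$ is zero, and that of $\varphi_\omega(A)$ has modulus at most 1. Indeed, a path with $s>t$ has a heavy edge and fewer than $L$ light edges, which puts $(i,l)$ in $\mathcal R$.

Thus each row and column of $E_\omega$ has at most $4L$ nonzero entries, all of modulus at most 1. This proves (5.4).

The only multiple of $L$ strictly between 0 and $2L$ is $L$, and $w_\omega$ vanishes in position $L$. Therefore

$$\frac{\gamma^{-L}}L\sum_\omega y_\omega=b,\qquad w_\omega^Tr_0=-\zeta\,w_\omega^TAg. \tag{5.5}$$

We have $\|A^Tw_\omega\|\ge\|w_\omega\|\ge1$. By (2.2), with probability at least $1-\eta$, all $L$ numbers $|w_\omega^TAg|$ are at least $\eta/(2L)$. This event does not involve $\zeta$. On it, define

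$$p(z)=1-\frac{\gamma^{-L}}L\sum_\omega\frac{\varphi_\omega(z)}{w_\omega^Tr_0}\ \in\ \Pi_{3L}.$$

By (5.4) and (5.5),

$$p(A)r_0=r_0-b-\frac{\gamma^{-L}}L\sum_\omega\frac{E_\omega r_0}{w_\omega^Tr_0}.$$

Since $r_0-b=-Ax_0$, taking norms gives (5.3). □

## 6. Scaling choices

The two terms of (5.3) make opposite demands on $|\zeta|$. The second carries the factor $2^{-L/2}$, so a wide range of scalings makes both small. The theorem also allows $\zeta$ to depend on $g$. We consider a scaling set by the tolerance, the scaling of Hegedüs [12, (2.8)], which minimizes $\|r_0\|$, and a fixed scaling.

**PROPOSITION 6.1.** *Consider (5.1) with $n\ge4L$, and let $0<\varepsilon,\eta<1$.*

(a) *If $\zeta=\varepsilon/(2\|Ag\|)$ and $2^{L/2}\ge96L^2\sqrt n\,\eta^{-3/2}\varepsilon^{-2}$, then $\rho_{3L}(r_0)\le\varepsilon$ with probability at least $1-2\eta$.*

(b) *If $\zeta=b^TAg/\|Ag\|^2$ and $L=\lceil4\log_2n\rceil$, then with probability at least $1-4\eta$,*

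$$\rho_{3L}(r_0)\le\frac2{\sqrt{\eta n}}+\frac{16L^2}{\eta^3n}.$$

(c) *If $\zeta=1/(16\sqrt n)$, $L=\lceil4\log_2n\rceil$, and $n$ is sufficiently large, then $\rho_{3L}(r_0)\le1/2$ with probability at least $1/2$.*

*Proof.* In each case we use (5.3) and the bound $\|g\|^2\le n/\eta$, which fails with probability at most $\eta$.

In (a), $\|Ax_0\|=\varepsilon/2$, $\|r_0\|\le3/2$, and $1/\zeta\le4\|g\|/\varepsilon$.

In (b), $b^TAg=2g_{L-1}$. Hence $\|r_0\|\le1$, $\|Ax_0\|\le2|g_{L-1}|/\|g\|$, and $1/|\zeta|\le2\|g\|^2/|g_{L-1}|$. Each of the bounds $|g_{L-1}|\ge\eta$ and $g_{L-1}^2/\|g\|^2\le1/(\eta n)$ fails with probability at most $\eta$.

In (c) take $\eta=1/4$. Then (5.3) is at most $1/4+640L^2n^{-3/2}$. □

Part (b) gives (1.3). The condition in part (a) is met by some $L=O(\log(n/(\varepsilon\eta)))$. Note that the matrix then depends on the tolerance through $L$, and that $n\ge4L$ is required. In all cases the relative error is at most $2\|r_k\|$, and the normwise relative backward error is at most $\|r_k\|$.

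In part (c), Theorem 3.1 applies with $\nu=8\sqrt n$ and $k=O(\log n)$. Combining (5.2) with (3.7), we find

$$\nu^2/64\le N(1/2)=O(\nu^2\log^4\nu).$$

So the exponent of $\nu$ in (3.7) cannot be lowered.

Finally, no deterministic choice can replace the random vector. The lower bound below uses the adversary argument of [2, 9].

**COROLLARY 6.2.** *Under the assumptions of Proposition 6.1(a), consider the systems $QAQ^Tx=b$ with $Q$ orthogonal and $Qb=b$, where the matrix is accessible only through its products with vectors. On each of them, GMRES with a random start reaches residual norm at most $\varepsilon$ with probability at least $1-2\eta$, using $3L+1$ products. Every deterministic algorithm using $k\le(n-3)/2$ products returns a residual of norm at least $\|b\|=1$ on one of them.*

*Proof.* The first claim follows from the rotational invariance of $g$.

For the second, let $V_j=\operatorname{span}\{e_L,\dots,e_{L+j}\}$. We construct $Q$ while the algorithm runs, starting with $Qb=b$. After $i$ products it is defined on $V_{2i}$. Extend it isometrically to $V_{2i+1}$ so that the next query lies in $QV_{2i+1}$, and then arbitrarily to $V_{2i+2}$. This determines the answer, because $AV_{2i+1}\subset V_{2i+2}$.

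Treat the output $\hat x$ as one more query and complete $Q$. Then $Q^T\hat x\in V_{2k+1}$. Since $2k+2<n$, we have $AQ^T\hat x\perp b$, and so $\|b-QAQ^T\hat x\|\ge1$. □

The exclusion of transposed products is essential here, since $A^Tb$ is a multiple of the solution.

## 7. Conclusion

The possible gain from a Gaussian initial approximation depends on the size of the tolerance relative to the random vector. When $\nu=O(1/k)$, convergence in $k$ steps forces convergence for every right-hand side in about $k^2$ steps, up to logarithmic factors, and the square cannot be avoided. For larger $\nu$ a further factor $\nu^2$ can appear, which is enough to turn complete stagnation into convergence in $O(\log n)$ steps. Both effects occur at bounded condition number. For normal matrices and a fixed scaling, the gain at step $k$ is with high probability only a factor $O(k)$ in the residual.

We have not determined the best power of $k$ multiplying $\nu^2$ in (3.7). Our examples are constructed, and we do not know how often such behavior arises in applications. We have also not analyzed finite precision computation. Since an exponentially small change in $r_0$ suffices in Theorem 5.1, it is natural to ask whether rounding errors alone can produce the same acceleration.

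## References

[1] N. A. Caruso and A. Michelangeli, *Krylov solvability under perturbations of abstract inverse linear problems*, J. Appl. Anal., 29 (2023).

[2] A. W. Chou, *On the optimality of Krylov information*, J. Complexity, 3 (1987), pp. 26–40.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, in Proc. 39th Conference on Learning Theory, PMLR 336, 2026, pp. 1737–1770.

[4] M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545, 2026.

[5] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[6] S. Goossens and D. Roose, *Ritz and harmonic Ritz values and the convergence of FOM and GMRES*, Numer. Linear Algebra Appl., 6 (1999), pp. 281–293.

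[7] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[8] I. C. F. Ipsen, *Computing an eigenvector with inverse iteration*, SIAM Rev., 39 (1997), pp. 254–291.

[9] A. S. Nemirovsky, *On optimality of Krylov's information when solving linear operator equations*, J. Complexity, 7 (1991), pp. 121–130.

[10] O. Nevanlinna, *Convergence of Krylov methods for sums of two operators*, BIT, 36 (1996), pp. 775–785; see also [11].

[11] O. Nevanlinna, *Meromorphic Functions and Linear Algebra*, AMS, Providence, RI, 2003.

[12] C. C. Paige and Z. Strakoš, *Residual and backward error bounds in minimum residual Krylov subspace methods*, SIAM J. Sci. Comput., 23 (2002), no. 6.

[13] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, Berlin, 1986, pp. 167–241.

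[14] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[15] R. Shah, N. Srivastava, and E. Zeng, *Sparse pseudospectral shattering*, arXiv:2411.19926, 2024.

[16] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

[17] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.

[18] E. Wegert and L. N. Trefethen, *From the Buffon needle problem to the Kreiss matrix theorem*, Amer. Math. Monthly, 101 (1994), pp. 132–139.
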